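# Perfect Secrecy for Distributed Source Encryption and Optimal Transport

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $L$ terminals that separately encrypt correlated memoryless sources with correlated memoryless keys, for a receiver that holds all the keys. For two terminals and positive leakage, Oohama and Santoso showed that the usable key rates are determined by the entropies of the keys. We treat perfect secrecy, in which every plaintext yields exactly the same ciphertext distribution. The encoders may use private randomness, and the average decoding error must vanish. For every $L$ and all distributions on finite alphabets, we prove that each joint key entropy must be replaced by an optimal transport cost, namely the least cross-entropy of a coupling of the key marginals. Transmission is possible if the resulting region and the Slepian–Wolf region have a common interior point, and impossible if they are disjoint. The strong converse holds for two terminals, and for any number of terminals when the key distribution has full support. The main step makes correlated sources exactly independent by local operations, at the optimal rates, without communication or common randomness.

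## I. Introduction

Shannon [1] showed that perfect secrecy requires as much key entropy as source entropy. Santoso and Oohama [2] introduced a distributed version of his cipher system, in which two separated terminals hold correlated sources and correlated keys. Their scheme has exponentially small error and leakage at rates interior to both the Slepian–Wolf region [3] and the region

$$R_1\le H(K_1),\qquad R_2\le H(K_2),\qquad R_1+R_2\le H(K_1K_2). \tag{1}$$

Oohama and Santoso [4] proposed a security criterion that does not depend on the source distribution, and proved a matching strong converse within their framework. They later studied the standard mutual information criterion [5], [6].

The definition of admissibility in [4] allows zero leakage, and the criterion is justified there by its behavior at zero. The coding theorems, however, all assume positive leakage. This leaves Shannon's original question: when do correlated keys permit *perfectly* secret transmission? We have found no earlier characterization. We answer the question for privately randomized encoders, with secrecy required for all plaintexts. The results are as follows.

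a) The entropy $H(K_1K_2)$ in (1) is replaced by
$$T(K_1K_2)=\min_q\sum_{k_1,k_2}q(k_1,k_2)\log\frac1{p_{K_1K_2}(k_1,k_2)},$$
where $q$ ranges over the couplings of $p_{K_1}$ and $p_{K_2}$. With $L$ terminals there is one such constraint for each subset of terminals. This determines the rate region for all finite-alphabet sources and keys, except in the boundary case where the source and key regions touch without a common interior point.

b) The same constraints describe how much information separated terminals can retain about correlated sources if their outputs must be exactly independent.

c) If $L=2$, or if the key distribution has full support, then outside the region the probability of correct decoding tends to zero exponentially.

For dependent keys of full support, $T$ is strictly smaller than the joint entropy. For example, two uniform key bits that differ with probability $0.11$ protect about $1.50$ source bits with exponentially small leakage, but only about $1.17$ bits with zero leakage.

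The main difficulty is the direct part. Hashing makes the keys nearly independent, as in the distributed intrinsic randomness problem [7]. Common randomness would let the terminals cancel the remaining dependence by occasionally switching together to a correcting distribution. In general, however, correlated keys do not yield even one common random bit [8]. We construct a correction in which common randomness enters only through a group action that preserves each terminal's target distribution. The common group element can then be replaced by independent ones.

Technically, the closest work concerns exact common information, where the aim is to create correlation exactly. Correcting an approximate distribution by a small mixture component is used by Kumar, Li and El Gamal [9] and by Yu and Tan [10]. Yu and Tan also observed that a product of typical sets contains the joint types of all couplings, which led them to the *maximal* cross-entropy over couplings. We use both ideas. Our quantity is the corresponding minimum.

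## II. Secure Source Coding Problem

### A. Preliminaries

All alphabets are finite, and logarithms are to base 2. Let $\mathcal I=\{1,\dots,L\}$. The letter $S$ denotes a nonempty subset of $\mathcal I$. We write $x_S=(x_i)_{i\in S}$ and $r(S)=\sum_{i\in S}r_i$.

*Sources and keys:* Let $X=(X_1,\dots,X_L)$ have distribution $p_X$ on $\prod_i\mathcal X_i$, and let $K=(K_1,\dots,K_L)$ have distribution $p_K$ on $\prod_i\mathcal K_i$. After deleting unused letters, each $p_{K_i}$ is positive. The joint distribution $p_K$ may have zeros. The sequences $\mathbf X$ and $\mathbf K$ consist of $n$ independent copies of $X$ and of $K$, and are independent of each other.

*Typical sequences:* For $\gamma>0$, let $\mathcal T_\gamma$ be the set of $\mathbf x$ of positive probability such that, for all $S$,

$$\Big|\tfrac1n\log\frac1{p^n(\mathbf x_S|\mathbf x_{S^c})}-H(X_S|X_{S^c})\Big|\le\gamma .$$

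The probability that $\mathbf X\notin\mathcal T_\gamma$ decays exponentially in $n$.

*Local channels:* This term means one channel at each terminal, the channels being run with independent private randomness.

### B. Basic System Description

1. *Encryption:* Terminal $i$ observes $(\mathbf K_i,\mathbf X_i)$ and draws a ciphertext $C_i\in\mathcal C_i$ from a local channel $W_i(c_i|\mathbf k_i,\mathbf x_i)$. The terminals do not communicate, and have no shared randomness apart from the correlation of their inputs.
2. *Transmission:* The tuple $C=(C_1,\dots,C_L)$ is public. The receiver also knows $\mathbf K$, but not the private randomness of the terminals.
3. *Decryption:* The receiver outputs $\widehat{\mathbf X}=\Psi(\mathbf K,C)$.

The error probability is $p_{\rm e}=\Pr\{\widehat{\mathbf X}\ne\mathbf X\}$. In contrast to [4], the encoders may be randomized, and the set of correctly decoded plaintexts may depend on the keys.

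The adversary observes the output of the channel

$$p(c|\mathbf x)=\sum_{\mathbf k}p_K^n(\mathbf k)\prod_iW_i(c_i|\mathbf k_i,\mathbf x_i).$$

Define

$$\Lambda_i(\mathbf k_i)=\sum_{c_i}\max_{\mathbf x_i}W_i(c_i|\mathbf k_i,\mathbf x_i).$$

We have $1\le\Lambda_i\le|\mathcal C_i|$. For a deterministic encoder, $\Lambda_i(\mathbf k_i)$ counts the ciphertexts used with the key $\mathbf k_i$. The next lemma plays the role that the Birkhoff–von Neumann type lemma plays in [4].

**Lemma 1.** For every system, every $S$ and every $\mathbf k_S$,

$$p^n_{K_S}(\mathbf k_S)\prod_{i\in S}\Lambda_i(\mathbf k_i)\le\sum_c\max_{\mathbf x}p(c|\mathbf x). \tag{2}$$

The proof is in Appendix A.

## III. Main Results

### A. Security Criterion

**Definition 1.** A system is *perfectly secret* if $p(\cdot|\mathbf x)$ is the same for all $\mathbf x\in\prod_i\mathcal X_i^n$.

Equivalently, the mutual information between plaintexts and ciphertexts is zero for every plaintext distribution. In the notation of [4], this is $\overline\Delta^{(n)}_{\text{max-MI}}=0$, the version of the criterion in which plaintexts are not restricted to a decoding set. If $p_X$ has full support, it is also equivalent to $I(C;\mathbf X)=0$. Under perfect secrecy the right side of (2) equals one.

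**Definition 2.** Let $0\le\delta<1$. A vector $R$ is *$\delta$-admissible* if some sequence of perfectly secret systems satisfies

$$\limsup_{n\to\infty}\tfrac1n\log|\mathcal C_i|\le R_i\quad(i\in\mathcal I),\qquad\limsup_{n\to\infty}p_{\rm e}\le\delta .$$

The set of these vectors is denoted by $\mathcal R(\delta|p_X,p_K)$. It is closed, by a diagonal argument.

### B. The Perfect Secrecy Rate Region

Define

$$T(K_S)=\min_q\sum_{k_S}q(k_S)\log\frac1{p_{K_S}(k_S)}. \tag{3}$$

The minimum is over distributions $q$ on the support of $p_{K_S}$ whose one-dimensional marginals are $p_{K_i}$, $i\in S$. This linear program is a multi-marginal optimal transport problem.

**Property 1.**

a) $\max_{i\in S}H(K_i)\le T(K_S)\le H(K_S)$. In particular, $T(K_i)=H(K_i)$.

b) $T(K_S)=H(K_S)$ if and only if $p_{K_S}$ is, on its support, a product of functions of single coordinates. When $p_{K_S}$ has full support, this means that the keys $K_i$, $i\in S$, are independent.

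c) If $K_1,K_2$ are uniform bits that differ with probability $\zeta\le1/2$, then $T(K_1K_2)=1+\log\frac1{1-\zeta}$.

The proof is in Appendix B. Define the regions

$$\begin{aligned}
\mathcal R_{\rm sw}&=\{r: r(S)\ge H(X_S|X_{S^c})\text{ for all }S\},\\
\mathcal R_{\rm ot}&=\{r\ge0: r(S)\le T(K_S)\text{ for all }S\},\\
\mathcal R^*&=\{R: R\ge r\text{ for some }r\in\mathcal R_{\rm sw}\cap\mathcal R_{\rm ot}\},
\end{aligned}$$

where vectors are compared coordinatewise. The upward closure appears because a ciphertext can always be padded.

**Theorem 1 (Direct part).** If $\mathcal R_{\rm sw}\cap\mathcal R_{\rm ot}$ has an interior point, then $\mathcal R^*\subseteq\mathcal R(0|p_X,p_K)$.

**Theorem 2 (Converse part).**

a) For all $L$, $p_X$ and $p_K$, we have $\mathcal R(0|p_X,p_K)\subseteq\mathcal R^*$.

b) Suppose that $L=2$ or that $p_K$ has full support, and let $R\notin\mathcal R^*$. Then $1-p_{\rm e}$ decays exponentially for every sequence of perfectly secret systems with $\limsup\frac1n\log|\mathcal C_i|\le R_i$, $i\in\mathcal I$.

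Together these give the following characterization.

**Theorem 3.** Suppose that $\mathcal R_{\rm sw}\cap\mathcal R_{\rm ot}$ either is empty or has an interior point. Then

$$\mathcal R(0|p_X,p_K)=\mathcal R^*.$$

If in addition $L=2$ or $p_K$ has full support, then $\mathcal R(\delta|p_X,p_K)=\mathcal R^*$ for every $\delta\in[0,1)$.

The excluded case is the analogue of $H(X)=H(K)$ for a single terminal. We do not decide it.

**Corollary 1.** Let $L=2$. Perfectly secret transmission with vanishing error is possible if

$$H(X_1|X_2)<H(K_1),\qquad H(X_2|X_1)<H(K_2),\qquad H(X_1X_2)<T(K_1K_2).$$

If one of these inequalities is strictly reversed, perfect secrecy forces $p_{\rm e}\to1$ at every rate pair.

*Proof.* Assume the three inequalities. On the open rectangle given by $H(X_1|X_2)<r_1<H(K_1)$ and $H(X_2|X_1)<r_2<H(K_2)$, the sum $r_1+r_2$ takes every value strictly between $H(X_1|X_2)+H(X_2|X_1)$ and $H(K_1)+H(K_2)$. These values include the nonempty interval $(H(X_1X_2),T(K_1K_2))$, so Theorem 1 applies. If an inequality is strictly reversed, then $\mathcal R^*$ is empty and Theorem 2 b) applies. ∎

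### C. Exact Independence by Local Operations

Theorem 1 rests on the following result, which involves only the keys.

**Theorem 4.**

a) Suppose that $r_i>0$ for all $i$ and $r(S)<T(K_S)$ for all $S$. Then, for some $m$, there are local channels $K_i^m\to U_i$ such that $U_1,\dots,U_L$ are mutually independent and $I(U_i;K_i^m)>mr_i$ for all $i$.

b) Any local channels $K_i^m\to U_i$ with mutually independent outputs satisfy $\sum_{i\in S}I(U_i;K_i^m)\le mT(K_S)$ for all $S$.

We prove Theorem 4 in Section IV, Theorem 1 in Section V, and Theorem 2 in Section VI.

## IV. Proof of Theorem 4

For part b), let $V_i$ be the channels and $\beta_i$ their output distributions. Independence gives

$$\prod_{i\in S}\beta_i(u_i)\ge p^m_{K_S}(k_S^m)\prod_{i\in S}V_i(u_i|k_i^m).$$

Whenever the right side is positive, it follows that

$$\sum_{i\in S}\log\frac{V_i(u_i|k_i^m)}{\beta_i(u_i)}\le\log\frac1{p^m_{K_S}(k_S^m)}.$$

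Draw $k_S^m$ from $q^m$, where $q$ attains (3), and draw each $u_i$ from $V_i(\cdot|k_i^m)$. Since $q$ has the marginals $p_{K_i}$, taking expectations proves part b). The rest of this section proves part a).

### A. Reduction to Two Propositions

The first proposition bounds the dependence pointwise. It is proved by random hashing in Appendix C.

**Proposition 1.** Let $r$ be as in Theorem 4 a). For all large $m$ there are local channels $K_i^m\to Y_i$ such that

$$p_Y\le2^{L+2}m^L\prod_ip_{Y_i},\qquad I(Y_i;K_i^m)\ge m(r_i-o(1)).$$

The second proposition removes such dependence exactly. Its cost does not involve the alphabet sizes.

**Proposition 2.** Let $Y=(Y_1,\dots,Y_s)$, $s\ge2$, have dependent components, any $s-1$ of which are mutually independent. Suppose that $p_Y\le2^\nu\prod_ip_{Y_i}$. Then, for some $N$, there are local channels $Y_i^N\to U_i$, applied to $N$ independent copies of $Y$, such that $U_1,\dots,U_s$ are mutually independent and

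$$H(Y_i^N|U_i)\le N(\nu+2),\qquad i=1,\dots,s .$$

*Proof of Theorem 4 a).* Choose $r'$ with $r_i'>r_i$ for all $i$ and $r'(S)<T(K_S)$ for all $S$. Start from the channels that Proposition 1 gives for $r'$. We improve them in rounds.

At the start of a round we have local channels $K_i^{n_0}\to Y_i$ with $p_Y\le2^\nu\prod_ip_{Y_i}$. Initially $n_0=m$ and $\nu=L+2+L\log m$. If the $Y_i$ are not mutually independent, choose a minimal set $S$ whose components are dependent. By marginalization, $Y_S$ satisfies the assumptions of Proposition 2.

Generate $N$ copies of $Y$ from disjoint key segments. The terminals in $S$ apply Proposition 2, and the others put $U_i=Y_i^N$. The new outputs have three properties.

- The outputs indexed by $S$ are independent. Every subset that was independent remains so, since the processing is local.
- We have $p_U\le2^{N\nu}\prod_ip_{U_i}$. This follows by applying the local channels to both sides of $p_Y^N\le2^{N\nu}\prod_ip^N_{Y_i}$.
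- We have
$$I(U_i;K_i^{n_0N})\ge I(Y_i^N;K_i^{n_0N})-H(Y_i^N|U_i)\ge N\big[I(Y_i;K_i^{n_0})-\nu-2\big].$$

The next round starts from $U$, with parameters $Nn_0$ and $N\nu$. Thus $\nu/n_0$ never changes, and always $n_0\ge m$. Each round therefore loses at most $(L+4+L\log m)/m$ bits per key symbol at each terminal.

After at most $2^L$ rounds all the outputs are independent. Terminal $i$ retains at least $r_i'-o(1)$ bits per key symbol, which exceeds $r_i$ for large $m$. ∎

We will use the following standard sampling fact twice.

**Lemma 2.** Let $\beta$ be a distribution on $\mathcal U$, and let $\mathcal F$ be a finite family of functions $f:\mathcal U\to[0,B]$ with $\mathbb E_\beta f\le1$. If $0<t\le1$ and $Jt^2>4B\ln(2|\mathcal F|)$, then there are $u_1,\dots,u_J\in\mathcal U$ such that

$$\Big|\frac1J\sum_{j=1}^Jf(u_j)-\mathbb E_\beta f\Big|\le t\qquad\text{for all }f\in\mathcal F .$$

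*Proof.* Draw the $u_j$ independently from $\beta$. Each $f$ has variance at most $B$. By Bernstein's inequality, a given $f$ violates the bound with probability at most $2\exp\{-Jt^2/(2B+2Bt/3)\}$. Apply the union bound. ∎

### B. Proof of Proposition 2

The terminals will produce $\ell$ *ordinary blocks*, which carry the information and have a very small dependence between terminals. They will also produce one *control block*, in which terminal $s$ alone can amplify this dependence and reverse its sign. A symmetrization then makes the contributions cancel.

We may assume that each $p_{Y_i}$ is positive on its alphabet $\mathcal Y_i$. Throughout this subsection $p_Y$ and $\nu$ are fixed, and $m$ is a new large integer.

Let $G$ be the symmetric group on $m$ letters. For $i<s$, put $\mathcal A_i=\mathcal Y_i^m$ and $\alpha_i=p_{Y_i}^m$, and let $G$ act by permuting coordinates. Put $\mathcal A_s=G$, let $\alpha_s$ be uniform, and let $G$ act by left multiplication. Each $\alpha_i$ is invariant. Set

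$$\alpha=\alpha_1\otimes\cdots\otimes\alpha_s .$$

A *block* is an element $(b,\sigma)$ of $\prod_i\mathcal A_i$, where $b=(b_1,\dots,b_{s-1})$ and $\sigma\in G$. The group acts on all components of a block simultaneously.

We use two kinds of linear operators on signed measures on blocks. The operator $\mathsf S$ averages over the action of $G$. The operator $\mathsf P_i$ sums out component $i$ and replaces it by an independent component with distribution $\alpha_i$. The $\mathsf P_i$ commute with each other. They also commute with $\mathsf S$, because $\alpha_i$ is invariant.

**Step 1: Ordinary blocks.** Take $m$ copies of $Y$. Terminal $i<s$ puts $A_i=Y_i^m$. Terminal $s$ sorts $Y_s^m$ into a sequence $\bar y$, using a fixed order on $\mathcal Y_s$. It then draws $\xi$ uniformly from $\{g\in G:g\bar y=Y_s^m\}$. Thus

$$\Pr\{(A_1,\dots,A_{s-1})=b,\ \xi=g\}=\sum_{\bar y\text{ sorted}}\frac{p_Y^m(b,g\bar y)}{|\{g'\in G:g'\bar y=\bar y\}|}.$$

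This distribution is invariant under $G$, so $\xi$ is uniform. Let $d(b,g)$ be its density with respect to $\alpha$. The assumed bound on $p_Y$ gives $d\le2^{m\nu}$. Since $Y_1,\dots,Y_{s-1}$ are independent, $d(b,\cdot)$ has average one for every $b$.

Apply Lemma 2 to the functions $g\mapsto d(b,\sigma g^{-1})$, indexed by $(b,\sigma)$, with

$$J=\lceil2^{m(\nu+1)}\rceil,\qquad t=2^{-m/3}.$$

Its assumption holds for large $m$, since $\ln|\mathcal F|=O(m\log m)$. We obtain elements $g_1,\dots,g_J$ of $G$. Terminal $s$ picks $j$ uniformly and puts $A_s=\xi g_j$. The block $(A_1,\dots,A_s)$ then has distribution $(1+D)\alpha$, where

$$D(b,\sigma)=\frac1J\sum_jd(b,\sigma g_j^{-1})-1 .$$

The function $D$ is invariant under $G$, and

$$|D|\le2^{-m/3},\qquad\mathsf P_i(D\alpha)=0\quad(i=1,\dots,s). \tag{4}$$

The second statement holds because any $s-1$ of the $A_i$ are independent, with distributions $\alpha_i$.

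The sequence $Y_s^m$ is determined by $A_s$, the index $j$ and the type of $Y_s^m$. Hence

$$H(Y_s^m|A_s)\le m(\nu+1)+O(\log m). \tag{5}$$

For real $\theta$, write $\alpha[\theta]=(1+\theta D)\alpha$. An ordinary block has distribution $\alpha[1]$.

**Step 2: The control block.**

**Lemma 3.** There is an integer $\kappa\ge1$ such that the following holds for all large $m$, with $\ell=m^\kappa$. For every $\theta$ with $|\theta|\le\ell^2$, local channels applied to $\ell$ copies of $Y$ produce a block whose distribution $\lambda_\theta$ satisfies

$$\mathsf S\lambda_\theta=\alpha[\theta].$$

Only the channel of terminal $s$ depends on $\theta$.

*Proof.* Let $Q$ be the number of joint types of $s-1$ sequences of length $m$ over $\mathcal Y_1,\dots,\mathcal Y_{s-1}$. It is bounded by a polynomial in $m$. Under a product distribution on $\mathcal A_1\times\dots\times\mathcal A_{s-1}$, the distribution of the joint type is an affine function of each factor. By Carathéodory's theorem, we can replace $\alpha_1,\dots,\alpha_{s-1}$, one at a time, by distributions $\mu_1,\dots,\mu_{s-1}$ with at most $Q$ atoms each, without changing the distribution of the joint type.

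Put $\mu=\mu_1\otimes\cdots\otimes\mu_{s-1}$. The joint type classes are the orbits of $G$, and both $\alpha_s$ and $D$ are invariant. Therefore

$$\mathsf S(\mu\otimes\alpha_s)=\alpha,\qquad\mathsf S\big(D\cdot(\mu\otimes\alpha_s)\big)=D\alpha . \tag{6}$$

Let $\mathcal B$ be the support of $\mu$. Choose $\kappa$ so that $|\mathcal B|\le Q^{s-1}\le\ell$ for large $m$.

Since the components of $Y$ are dependent, some $y^*$ satisfies

$$\rho:=p_Y(y^*)-\prod_ip_{Y_i}(y_i^*)>0 .$$

Put $\chi_i(y)=\mathbf 1\{y=y_i^*\}-p_{Y_i}(y_i^*)$, so that $|\chi_i|\le1$. Because any $s-1$ components are independent, the product of the $\chi_i(Y_i)$ over a nonempty proper subset of indices has mean zero. For the same reason, the product over all $s$ indices has mean $\rho$.

Assign a separate copy $Y^{(b)}$ of $Y$ to each $b\in\mathcal B$. The terminals compute

$$h_i(a)=\frac1\ell\sum_{b\in\mathcal B:\,b_i=a}\chi_i\big(Y_i^{(b)}\big)\qquad(i<s,\ a\in\mathcal A_i),$$

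$$h_s(\sigma)=\frac{\theta(2\ell)^{s-1}}\rho\sum_{b\in\mathcal B}\chi_s\big(Y_s^{(b)}\big)D(b,\sigma)\qquad(\sigma\in G).$$

Clearly $|h_i|\le1$ for $i<s$. By (4), $h_s$ has average zero over $G$. Also $|h_s|\le1$ for large $m$, since $D$ is exponentially small and the other factors are polynomially bounded.

Terminal $i<s$ draws $a$ from $\mu_i$. With probability $(1+h_i(a))/2$ it outputs $a$, and otherwise it outputs a fresh sample from $\alpha_i$. Terminal $s$ outputs a sample from $(1+h_s)\alpha_s$.

Write $\mathbf 1_a$ for the point mass at $a$. Given the copies $Y^{(b)}$, the block has distribution

$$\sum_{b\in\mathcal B}\mu(b)\bigotimes_{i<s}\Big[\frac{\mathbf 1_{b_i}+\alpha_i}2+h_i(b_i)\frac{\mathbf 1_{b_i}-\alpha_i}2\Big]\otimes(1+h_s)\alpha_s .$$

Expand this product and average over the copies. A nonempty product of factors $\chi_i$ with distinct indices $i$ has mean zero, unless all $s$ factors are present and use the same copy. Hence only two kinds of terms survive: those containing no $h_i$, and those containing every $h_i$. For the latter, the common copy must be $Y^{(b)}$, so

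$$\mathbb E\Big[h_s(\sigma)\prod_{i<s}h_i(b_i)\Big]=2^{s-1}\theta D(b,\sigma).$$

We obtain

$$\lambda_\theta=\Big(\prod_{i<s}\frac{1+\mathsf P_i}2\Big)(\mu\otimes\alpha_s)+\theta\Big(\prod_{i<s}(1-\mathsf P_i)\Big)\big(D\cdot(\mu\otimes\alpha_s)\big).$$

Consequently,

$$\mathsf S\lambda_\theta\overset{\rm(a)}=\Big(\prod_{i<s}\frac{1+\mathsf P_i}2\Big)\alpha+\theta\Big(\prod_{i<s}(1-\mathsf P_i)\Big)(D\alpha)\overset{\rm(b)}=\alpha+\theta D\alpha .$$

Step (a) uses (6) and the commutation of $\mathsf S$ with the $\mathsf P_i$. Step (b) uses $\mathsf P_i\alpha=\alpha$ and (4). ∎

**Step 3: Exact cancellation.** Put $\eta=\ell^{-2}$ and $\theta^*=1-\ell^2$. Then

$$\alpha=(1-\eta)\,\alpha[1]+\eta\,\alpha[\theta^*].$$

Substitute this into the first factor of $\alpha^{\otimes(\ell+1)}$. In the term containing $\alpha[1]$, substitute it into the second factor, and continue in this way. The result is

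$$\alpha^{\otimes(\ell+1)}=(1-\eta)^{\ell+1}\alpha[1]^{\otimes(\ell+1)}+\sum_{j=0}^{\ell}\eta(1-\eta)^j\,\alpha[1]^{\otimes j}\otimes\alpha[\theta^*]\otimes\alpha^{\otimes(\ell-j)}. \tag{7}$$

The terminals use $N=(m+1)\ell$ copies of $Y$ to form one control block and $\ell$ ordinary blocks, from disjoint sets of copies. Beforehand, terminal $s$ privately draws $\tau$ with

$$\Pr\{\tau=j\}=\eta(1-\eta)^j\quad(0\le j\le\ell),\qquad\Pr\{\tau=\infty\}=(1-\eta)^{\ell+1}.$$

- If $\tau=\infty$, it uses $\theta=1$ in the control block.
- If $\tau=j$, it uses $\theta=\theta^*$. It also overwrites its components in the ordinary blocks $j+1,\dots,\ell$ with fresh samples from $\alpha_s$. Each of these blocks then has distribution $\alpha$.

The other terminals need not know $\tau$. Let $Z_i\in\mathcal A_i^{\ell+1}$ list the components held by terminal $i$.

Let $\Gamma$ be the direct product of $G$ and the symmetric group on $\ell+1$ letters. It acts on $\mathcal A_i^{\ell+1}$: the first factor acts on every entry, and the second permutes the entries. This action preserves $\alpha_i^{\otimes(\ell+1)}$.

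Suppose for the moment that all terminals apply the *same* uniform element $\pi\in\Gamma$. The first factor of $\pi$ turns the distribution of the control block into $\mathsf S\lambda_\theta$. The other blocks have invariant distributions, so after the action they keep these distributions and are independent of the group element. Given $\tau$, the blocks are therefore still independent. Their joint distribution is

$$\alpha[1]^{\otimes(\ell+1)}\quad\text{if }\tau=\infty,\qquad\alpha[\theta^*]\otimes\alpha[1]^{\otimes j}\otimes\alpha^{\otimes(\ell-j)}\quad\text{if }\tau=j .$$

Up to the order of the factors, these are the terms of (7), with the same weights. The second factor of $\pi$ makes the order irrelevant. Hence

$$(\pi Z_1,\dots,\pi Z_s)\ \text{ has distribution }\ \bigotimes_{i=1}^s\alpha_i^{\otimes(\ell+1)}. \tag{8}$$

In the actual construction, terminal $i$ draws its *own* uniform $\pi_i\in\Gamma$ and outputs

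$$U_i=\pi_iZ_i .$$

If $\pi$ is a further independent uniform element, then $(\pi_1\pi,\dots,\pi_s\pi)$ has the same distribution as $(\pi_1,\dots,\pi_s)$. Thus $(U_i)_i$ has the same distribution as $(\pi_i(\pi Z_i))_i$. Every fixed tuple $(\pi_1,\dots,\pi_s)$ preserves the product distribution in (8). It follows that $U_1,\dots,U_s$ are exactly independent.

**Step 4: Information loss.** Given $U_i$ and $\pi_i$, we know $Z_i$, and $H(\pi_i)=\log|\Gamma|=O(\ell\log m)$. The symbols reserved for the control block have entropy $O(\ell)$. For $i<s$, all other symbols appear in $Z_i$.

For $i=s$, we spend one bit to state whether $\tau=\infty$. When $\tau=\infty$, we apply (5) to each ordinary block. The other case has probability at most $(\ell+1)/\ell^2$, and so contributes $O(m)$ bits. For every $i$ we obtain

$$H(Y_i^N|U_i)\le m\ell(\nu+1)+O(\ell\log m)\le N(\nu+2)$$

when $m$ is large. This proves Proposition 2. ∎

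## V. Proof of Theorem 1

A closed convex set with an interior point is the closure of its interior. The set $\mathcal R(0|p_X,p_K)$ is closed and upward closed. It therefore suffices to show that every interior point $r$ of $\mathcal R_{\rm sw}\cap\mathcal R_{\rm ot}$ is $0$-admissible. Such a point satisfies

$$H(X_S|X_{S^c})<r(S)<T(K_S)\qquad\text{for all }S .$$

Theorem 4 a) gives a length $m$ and channels $V_i$. Let $\beta_i$ be their output distributions, which we may assume positive. Put $f_i(u,k^m)=V_i(u|k^m)/\beta_i(u)$, and let $f_{\max}$ be the largest value of these functions. We first turn the channels into exactly uniform pads of the right length.

*1) Bounding the likelihood ratio.* Divide the keys into $v=\lfloor n/m\rfloor$ segments of length $m$. Terminal $i$ applies $V_i$ to successive segments and keeps the running product of the values of $f_i$. Once this product reaches $2^{nr_i}$, the terminal freezes it and draws all remaining outputs from $\beta_i$, ignoring its key.

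Let $F_i(\mathbf u,\mathbf k_i)$ be the final value of the product for the output sequence $\mathbf u$. Given $\mathbf k_i$, this sequence has probability $\beta_i^v(\mathbf u)F_i(\mathbf u,\mathbf k_i)$. Moreover, $F_i\le f_{\max}2^{nr_i}$.

Condition on the keys and outputs of all earlier segments. Whichever terminals have stopped, the outputs for the next segment have distribution $\bigotimes_i\beta_i$. The output sequences are therefore independent, with distributions $\beta_i^v$. Equivalently,

$$\mathbb E\prod_{i\in S}F_i(\mathbf u_i,\mathbf K_i)=1\qquad\text{for all }S\text{ and all }(\mathbf u_i)_{i\in S}. \tag{9}$$

Put $F_i^+=F_i\cdot\mathbf 1\{F_i\ge2^{nr_i}\}$. Without stopping, the logarithm of the product would be a sum of $v$ i.i.d. terms with mean $I(U_i;K_i^m)>mr_i$. By the law of large numbers, the threshold is reached with probability tending to one. That is,

$$\mathbb E\sum_{\mathbf u}\beta_i^v(\mathbf u)F_i^+(\mathbf u,\mathbf K_i)\to1 . \tag{10}$$

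*2) Generating the pads.* Apply Lemma 2 with the distribution $\beta_i^v$ to all the functions $F_i(\cdot,\mathbf k_i)$ and $F_i^+(\cdot,\mathbf k_i)$, taking

$$t=1/n,\qquad J_i=\lceil n^42^{nr_i}\rceil .$$

For large $n$ we obtain sequences $\mathbf u_{i,j}$, indexed by $j\in\mathbb Z_{J_i}$. The average $\bar F_i(\mathbf k_i)=J_i^{-1}\sum_jF_i(\mathbf u_{i,j},\mathbf k_i)$ is at most $1+1/n$.

Terminal $i$ draws a pad $\widetilde K_i\in\mathbb Z_{J_i}$ according to

$$\Pr\{\widetilde K_i=j|\mathbf k_i\}=\frac1{J_i}\Big[1+\Big(1-\frac1n\Big)\big(F_i(\mathbf u_{i,j},\mathbf k_i)-\bar F_i(\mathbf k_i)\big)\Big]. \tag{11}$$

These numbers sum to one, and each is at least $(1-1/n)F_i(\mathbf u_{i,j},\mathbf k_i)/J_i\ge0$.

Each difference $F_i-\bar F_i$ in (11) is a linear combination of values of $F_i$ with coefficients summing to zero. By (9), the product of these differences over any nonempty set of terminals has mean zero. Hence $(\widetilde K_1,\dots,\widetilde K_L)$ is exactly uniform on $\prod_i\mathbb Z_{J_i}$.

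The receiver does not know the pads, but it can compute the lists

$$\mathcal L_i(\mathbf k_i)=\{j:F_i(\mathbf u_{i,j},\mathbf k_i)\ge2^{nr_i}\}.$$

These satisfy

$$|\mathcal L_i(\mathbf k_i)|\le2J_i2^{-nr_i},\qquad\Pr\{\widetilde K_i\in\mathcal L_i(\mathbf K_i)\}\to1 . \tag{12}$$

The first statement follows from $\bar F_i\le2$. The second follows from the lower bound on (11), the sampling estimate for $F_i^+$, and (10).

*3) Encryption and decryption.* For maps $\phi_i:\mathcal X_i^n\to\mathbb Z_{J_i}$, put

$$C_i=\phi_i(\mathbf X_i)+\widetilde K_i .$$

The tuple $C$ is uniform for every plaintext, so the system is perfectly secret for every choice of the maps. Also $\frac1n\log J_i\to r_i$.

The receiver looks for a unique $\mathbf x\in\mathcal T_\gamma$ such that $C_i-\phi_i(\mathbf x_i)\in\mathcal L_i(\mathbf K_i)$ for all $i$. It outputs this $\mathbf x$ if there is one, and a fixed plaintext otherwise.

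*4) Evaluation of the error probability.* We use Cover's random binning argument [11]. Choose all values of the maps $\phi_i$ independently and uniformly. By (12), the true plaintext passes the test with probability tending to one.

Now condition on the sources, keys and pads. Consider a candidate $\mathbf x\in\mathcal T_\gamma$ that differs from $\mathbf X$ at exactly the terminals in $S$. There are at most $2^{n(H(X_S|X_{S^c})+\gamma)}$ such candidates. For each of them, the values $C_i-\phi_i(\mathbf x_i)$, $i\in S$, are independent and uniform. By (12), the mean error probability is at most

$$o(1)+\sum_S2^{|S|}\,2^{-n[r(S)-H(X_S|X_{S^c})-\gamma]}.$$

This tends to zero for small $\gamma$, and some fixed maps do at least as well. ∎

## VI. Proof of Theorem 2

Consider perfectly secret systems with $\limsup\frac1n\log|\mathcal C_i|\le R_i$. Put

$$\hat r_i=\hat r_i(\mathbf k_i)=\tfrac1n\log\Lambda_i(\mathbf k_i),$$

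so that $0\le\hat r_i\le\frac1n\log|\mathcal C_i|$. Lemma 1 gives

$$p^n_{K_S}(\mathbf k_S)\le2^{-n\hat r(S)}\qquad\text{for every }\mathbf k_S . \tag{13}$$

Next fix $S$, and condition on $\mathbf K=\mathbf k$, on $\mathbf X_{S^c}$ and on $C_{S^c}$. For each $c_S$, at most one $\mathbf x_S$ is decoded correctly. If the resulting $\mathbf x$ is in $\mathcal T_\gamma$, this $\mathbf x_S$ has conditional probability at most $2^{-n(H(X_S|X_{S^c})-\gamma)}$. The conditional probability of the event $\widehat{\mathbf X}=\mathbf X\in\mathcal T_\gamma$ is therefore at most

$$2^{-n(H(X_S|X_{S^c})-\gamma)}\sum_{c_S}\prod_{i\in S}\max_{\mathbf x_i}W_i(c_i|\mathbf k_i,\mathbf x_i)=2^{n[\hat r(S)-H(X_S|X_{S^c})+\gamma]}.$$

It follows that

$$1-p_{\rm e}\le\Pr\{\hat r(S)\ge H(X_S|X_{S^c})-2\gamma\text{ for all }S\}+2^{-n\gamma}+\Pr\{\mathbf X\notin\mathcal T_\gamma\}. \tag{14}$$

*Proof of part a).* Put $r_i^{(n)}=\mathbb E\,\hat r_i(\mathbf K_i)$. Take logarithms in (13) and average under $q^n$, where $q$ attains (3). Each $\hat r_i$ depends only on $\mathbf k_i$, so we get

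$$r^{(n)}(S)\le T(K_S).$$

If $p_{\rm e}\to0$, then (14) and $\hat r_i\ge0$ give $\liminf_nr^{(n)}(S)\ge H(X_S|X_{S^c})-2\gamma$ for every $\gamma>0$. Every limit point of $r^{(n)}$ thus lies in $\mathcal R_{\rm sw}\cap\mathcal R_{\rm ot}$ and is at most $R$. ∎

Part b) needs a lemma on product sets, which is proved in Appendix D.

**Lemma 4.** Suppose that $|S|\le2$ or that $p_{K_S}$ has full support. For every $\gamma>0$ there is $\epsilon>0$ such that the following holds for large $n$. If $p^n_{K_S}\le2^{-n(T(K_S)+\gamma)}$ at every point of a product set $\mathcal D=\prod_{i\in S}\mathcal D_i$, with $\mathcal D_i\subseteq\mathcal K_i^n$, then $p^n_{K_S}(\mathcal D)\le2^{-n\epsilon}$.

*Proof of part b).* Since $R\notin\mathcal R^*$, compactness gives $\gamma>0$ such that no $r\ge0$ satisfies all the inequalities

$$r_i\le R_i+\gamma,\qquad H(X_S|X_{S^c})-2\gamma\le r(S)\le T(K_S)+2\gamma .$$

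For large $n$, the event in the first term of (14) therefore implies that $\hat r(S)>T(K_S)+2\gamma$ for some $S$.

Fix $S$. Partition each $\mathcal K_i^n$ into $O(n)$ cells according to the value of $\lfloor n\hat r_i\rfloor$. If a product of cells contains a point with $\hat r(S)>T(K_S)+2\gamma$, then for large $n$ all its points have $\hat r(S)\ge T(K_S)+\gamma$. By (13) and Lemma 4, this product has probability at most $2^{-n\epsilon}$. There are $O(n^L)$ products of cells, so every term of (14) decays exponentially. ∎

**Remark 1.** The logarithm of the right side of (2) is the maximal leakage [12] for a plaintext distribution of full support. If it is $o(n)$, the right side of (13) is multiplied by $2^{o(n)}$, and both proofs still apply. Hence Theorem 3 also holds when perfect secrecy is relaxed to maximal leakage $o(n)$.

**Remark 2.** Theorem 1 can fail without private randomness. Take the keys of Property 1 c) with $\zeta$ transcendental. For deterministic encoders, each $p(c|\mathbf x)$ is a polynomial in $\zeta$ with rational coefficients. Perfect secrecy then holds identically in $\zeta$, and in particular at $\zeta=0$, where $T(K_1K_2)=1$. The numbers $r_i^{(n)}$ do not depend on $\zeta$. The proof of part a) therefore gives $H(X_1X_2)\le1$.

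**Remark 3.** We have not proved a strong converse when $L\ge3$ and $p_K$ has zeros.

## Appendix

### A. Proof of Lemma 1

For every $c_S$ and every $\mathbf x$,

$$p^n_{K_S}(\mathbf k_S)\prod_{i\in S}W_i(c_i|\mathbf k_i,\mathbf x_i)\le\sum_{c_{S^c}}p(c|\mathbf x)\le\sum_{c_{S^c}}\max_{\mathbf x'}p(c|\mathbf x').$$

The first inequality holds because the middle expression is the sum of the left one over all $\mathbf k_S$. Maximize the left side over each $\mathbf x_i$ separately, and then sum over $c_S$. ∎

### B. Proof of Property 1

a) The lower bound follows from $p_{K_S}(k_S)\le p_{K_i}(k_i)$. For the upper bound, take $q=p_{K_S}$.

b) Let $w$ be a signed measure on the support of $p_{K_S}$ whose one-dimensional marginals vanish. Then $p_{K_S}+tw$ is feasible in (3) for all small $t$ of either sign, and every feasible $q$ has the form $p_{K_S}+w$. So $p_{K_S}$ is optimal exactly when $\log p_{K_S}$ is orthogonal to every such $w$. By linear algebra, this means that $\log p_{K_S}$ is a sum of functions of single coordinates on the support.

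c) The cost $\log(1/p_{K_1K_2})$ takes its least value, $1+\log\frac1{1-\zeta}$, on the diagonal. The uniform distribution on the diagonal is feasible. ∎

### C. Proof of Proposition 1

In this proof $k_i$ denotes a sequence of length $m$. Let $\mathcal G_i$ consist of the sequences whose type is within $m^{-1/3}$ of $p_{K_i}$ in every coordinate. Then $\Pr\{K_i^m\in\mathcal G_i\}\to1$. Put $\mathcal G_S=\prod_{i\in S}\mathcal G_i$.

Consider the joint types of the tuples in $\mathcal G_S$ that have positive probability. Every limit point of these types, as $m\to\infty$, is feasible in (3). By compactness,

$$p^m_{K_S}(k_S)\le2^{-m(T(K_S)-o(1))}\qquad\text{uniformly on }\mathcal G_S .$$

Put $M_i=\lceil2^{mr_i}\rceil$, $M_S=\prod_{i\in S}M_i$ and $M_\emptyset=1$. For some $\epsilon>0$ and all large $m$, we then have

$$M_S\,p^m_{K_S}(k_S)\le2^{-m\epsilon}\qquad\text{for all }S\text{ and all }k_S\in\mathcal G_S . \tag{15}$$

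Choose independent uniformly random functions $\varphi_i:\mathcal G_i\to\{1,\dots,M_i\}$. For fixed $S$ and $y_S$, put

$$\Xi=M_S\sum_{k_S\in\mathcal G_S}p^m_{K_S}(k_S)\prod_{i\in S}\mathbf 1\{\varphi_i(k_i)=y_i\}.$$

With $v=m^2$, expanding the power gives

$$\mathbb E\,\Xi^v=\sum_{k^{(1)},\dots,k^{(v)}\in\mathcal G_S}\ \prod_{j=1}^vp^m_{K_S}(k^{(j)})\,M_{B_j},$$

where $B_j$ is the set of $i\in S$ for which $k_i^{(j)}$ occurs among $k_i^{(1)},\dots,k_i^{(j-1)}$.

Fix the first $j-1$ tuples, and sum the $j$th factor over $k^{(j)}$. The terms with $B_j=\emptyset$ contribute at most one. If $B_j=B\ne\emptyset$, then $k^{(j)}_B$ has at most $v^{|B|}$ possible values. By (15) for the set $B$, these terms contribute at most $v^{|B|}2^{-m\epsilon}$. The whole sum is therefore at most 2 for large $m$.

Summing in the order $j=v,\dots,1$ gives $\mathbb E\,\Xi^v\le2^v$, so $\Pr\{\Xi>4\}\le2^{-m^2}$. There are only $2^{O(m)}$ pairs $(S,y_S)$. We can thus fix functions $\varphi_i$ for which $\Xi\le4$ for every pair.

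If $K_i^m\in\mathcal G_i$, terminal $i$ outputs $Y_i=\varphi_i(K_i^m)$ with probability $1-1/m$. In all other cases it outputs a fresh uniform element of $\{1,\dots,M_i\}$. Splitting according to the set of terminals that use their hash functions, we get

$$p_Y(y)\le2^{L+2}/M_{\mathcal I}.$$

We also have $p_{Y_i}(y_i)\ge1/(mM_i)$. These two bounds prove the first claim.

Marginalizing the upper bound gives $H(Y_i)\ge\log M_i-L-2$. The fresh element is used with probability $o(1)$, so $H(Y_i|K_i^m)\le1+o(1)\log M_i$. This proves the second claim. ∎

### D. Proof of Lemma 4

Write $p=p_{K_S}$ and $T=T(K_S)$, and let $q$ attain (3).

*Full support.* This case includes $|S|=1$. The argument is the blowing-up argument familiar from zero-rate hypothesis testing [13]. We use the following consequence of the bounded differences inequality [14]. If a set has probability at least $e^{-nt^2/2}$ under a product distribution, then its Hamming neighborhood of radius $nt$ has probability at least $1-e^{-nt^2/2}$.

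Let $p_{\min}$ be the least value of $p$, and choose $t>0$ with $Lt\log(1/p_{\min})<\gamma/2$. Suppose that $p^n(\mathcal D)\ge e^{-nt^2/2}$. Then every $\mathcal D_i$ has at least this probability under $p_{K_i}^n$.

Draw $\mathbf k_S$ from $q^n$. With probability tending to one, uniformly in $\mathcal D$, each $\mathbf k_i$ is within distance $nt$ of $\mathcal D_i$, and $p^n(\mathbf k_S)\ge2^{-n(T+\gamma/2)}$. Changing at most $Lnt$ positions then gives a point of $\mathcal D$ with probability at least

$$2^{-n(T+\gamma/2)}p_{\min}^{Lnt}>2^{-n(T+\gamma)}.$$

This contradicts the assumption on $\mathcal D$.

*Two terminals, arbitrary support.* Say $S=\{1,2\}$. For complex $z$, define

$$p_z=(1-z)p+zq,\qquad M_z(k_1,k_2)=\frac{p_z(k_1,k_2)}{\sqrt{p_{K_1}(k_1)p_{K_2}(k_2)}},\qquad h(z)=p_z^n(\mathcal D).$$

The function $h$ is a polynomial, and we must bound $h(0)$. Let $w_i$ be the vector equal to $\sqrt{p^n_{K_i}}$ on $\mathcal D_i$ and to zero elsewhere. Then $\|w_i\|_2\le1$ and $h(z)=w_1^{\mathsf T}M_z^{\otimes n}w_2$. In terms of the operator norm, we get

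$$|h(z)|\le\|M_z\|^n .$$

View the support of $p$ as a bipartite graph. For its $j$th connected component, let $a_j$ and $b_j$ be the unit vectors obtained by restricting $\sqrt{p_{K_1}}$ and $\sqrt{p_{K_2}}$ to that component and normalizing. Every $p_z$ has the same marginals as $p$ and vanishes outside the support of $p$. Hence $M_zb_j=a_j$ and $M_z^{\mathsf T}a_j=b_j$. With $N_z=M_z-\sum_ja_jb_j^{\mathsf T}$, it follows that

$$\|M_z\|=\max\{1,\|N_z\|\}.$$

For real $z\in[0,1)$, $p_z$ is a distribution with the same support as $p$. The norm $\|N_z\|$ is then the maximum of $\mathbb E_{p_z}[f(K_1)g(K_2)]$ over real $f,g$ that have second moment at most one and mean zero on each component. As for maximal correlation [8], this maximum is less than one. Indeed, equality in the Cauchy–Schwarz inequality would force $f(k_1)=g(k_2)$ on every edge. Then $f$ and $g$ would be constant on components, and hence zero.

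Choose $0<z_0<z_1<1$ with $(1-z_0)H(K_S)+z_0T\le T+\gamma/2$. By continuity, the segment $[0,z_1]$ has a bounded convex open neighborhood $\Omega\subset\mathbb C$, independent of $n$ and $\mathcal D$, on whose closure $\|N_z\|\le1$. Thus $|h|\le1$ on the closure of $\Omega$.

For $z\in[z_0,z_1]$, the function $\log(1/p)$ is bounded on the support of $p_z$ and has mean at most $T+\gamma/2$. The assumption on $\mathcal D$ and Hoeffding's inequality give $0\le h(z)\le2^{-n\epsilon_1}$ on this interval, where $\epsilon_1>0$ depends only on $p$ and $\gamma$.

We finish with the two-constants theorem [15, Sec. 4.3]. It states that if a holomorphic function is bounded by 1 on a domain and by $\epsilon'<1$ on a part of its boundary, then at an interior point it is bounded by $(\epsilon')^\omega$, where $\omega$ is the harmonic measure of that part as seen from the point.

Apply it to the domain $\Omega\setminus[z_0,z_1]$, the boundary part $[z_0,z_1]$ and the point $0$. Here $\omega$ is positive and does not depend on $n$ or $\mathcal D$. We conclude that

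$$p^n(\mathcal D)=h(0)\le2^{-n\omega\epsilon_1}.\qquad∎$$
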